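# Non-convex Distributionally Robust Optimization: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls are needed to find an $\epsilon$-stationary point in penalized distributionally robust optimization (DRO) with smooth, Lipschitz, possibly unbounded losses. Jin et al. (2021) gave an $\mathcal O(\epsilon^{-4})$ bound. Later work reached $\mathcal O(\epsilon^{-3})$, with a coefficient that is linear in the curvature created by the penalty. We prove that the square root of this curvature suffices, using a single-loop method that draws one sample per iteration. We then prove lower bounds for all randomized streaming algorithms. The exponent three is optimal for every admissible divergence. For the $\chi^2$-divergence with penalty $\lambda\le\sigma$, the complexity at small $\epsilon$ is
$$\Theta\left(\Delta\left(\frac{\sigma^2GL}{\lambda^2}+\frac{\sigma G^2\sqrt L}{\lambda^{3/2}}\right)\epsilon^{-3}\right)$$
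up to universal constants. Here $G$, $L$ and $\sigma$ bound the Lipschitz constant, smoothness and standard deviation of the loss, and $\Delta$ is the initial gap. We also improve the guarantee for the smoothed conditional value-at-risk (CVaR).

## 1 Introduction

A model trained on a distribution $P$ is often used on data from a somewhat different distribution. DRO prepares for this by letting an adversary reweight the data at a price. Its penalized form is
$$\operatorname*{minimize}_{x\in\mathbb R^d}\quad\Psi(x):=\sup_{Q\ll P}\left\{\mathbb E_{\xi\sim Q}\,\ell(x,\xi)-\lambda\int\psi\Big(\frac{\mathrm dQ}{\mathrm dP}\Big)\mathrm dP\right\},\tag{1}$$
where $\ell$ is the loss, $\psi$ generates a divergence and $\lambda>0$.

Jin et al. (2021) gave the first non-asymptotic analysis of (1) for general non-convex losses. They assume that each $\ell(\cdot,\xi)$ is $G$-Lipschitz and $L$-smooth, that the loss has variance at most $\sigma^2$, and that the conjugate $\psi^*$ is $M$-smooth. Two quantities describe the cost of robustness:
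$$\rho=\max\{1,M\sigma/\lambda\},\qquad H=MG^2/\lambda.\tag{2}$$
Reweighting multiplies the gradient noise by $\rho$ and adds curvature $H$. In this notation their complexity is $\mathcal O(\Delta\rho^2G^2(L+H)\epsilon^{-4})$, and they ask whether the dependence on parameters such as $G$ and $\lambda$ can be improved.

Chen et al. (2023) and Q. Zhang et al. (2025) obtained $\mathcal O(\epsilon^{-3})$ by variance reduction. Both control differences of stochastic gradients through a smoothness constant that contains $H$. Their statements emphasize the order in $\epsilon$, so we compare with the most favorable form of such a bound: the product of gap, noise and mean-squared smoothness, $\Delta\cdot\rho G\cdot(\rho L+H)\,\epsilon^{-3}$. For general stochastic problems this product cannot be improved (Arjevani et al., 2023). We show that for DRO it can, and we determine by how much.

| Result | Leading term |
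|---|---|
| Jin et al. (2021), Corollary 3.6 | $\mathcal O\big(\Delta\rho^2G^2(L+H)\,\epsilon^{-4}\big)$ |
| Variance reduction through smoothness | $\mathcal O\big(\Delta\rho G(\rho L+H)\,\epsilon^{-3}\big)$ |
| **Corollary 3.5** | $\mathcal O\big(\Delta\rho G(\rho L+\sqrt{HL})\,\epsilon^{-3}\big)$ |
| **Theorem 3.6** ($\chi^2$, $\lambda\le M\sigma$) | $\Omega\big(\Delta\rho G(\rho L+\sqrt{HL})\,\epsilon^{-3}\big)$ |

**Contributions.**

- In the setting of Jin et al., we replace $H$ by $\sqrt{HL}$ in the $\epsilon^{-3}$ term. The gain over the second row is of order $\sqrt{H/L}$ when $H\ge\rho^2L$, and so can be arbitrarily large.
- We prove a lower bound that matches in all of $\epsilon,\Delta,G,L,\sigma,\lambda,M$ when $\lambda\le M\sigma$ and $\epsilon$ is small. For every admissible $\psi$ and all parameter values we prove $\Omega(\Delta GL\epsilon^{-3})$. To our knowledge, no $\epsilon^{-3}$ lower bound was known under these assumptions.
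- For smoothed CVaR at level $\alpha$ we obtain the leading term $\mathcal O(\alpha^{-1}\Delta G(L+G\sqrt{L/\lambda})\epsilon^{-3})$, without a variance assumption.

### 1.1 Related work

**DRO with $\psi$-divergence.** Levy et al. (2020) give upper and lower bounds for convex losses. For bounded non-convex losses, Qi et al. (2021) treat the KL penalty and Q. Zhang et al. (2024) treat divergence constraints. The closest algorithm to ours is the double SPIDER method of Q. Zhang et al. (2025), which Xu et al. (2026) take as the non-private state of the art. From it we take the idea of clipping the model update while treating the dual variable separately.

**Variance reduction and weak convexity.** Our gradient estimator is STORM (Cutkosky and Orabona, 2019), a relative of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Small negative curvature is known to help for finite sums (Allen-Zhu, 2017; Zhou and Gu, 2019). Paying for estimator variance with a decrease in the estimator's norm goes back to the convex analysis of SARAH. Condat and Richtárik (2025) extend this argument to uniformly smooth, weakly convex finite sums. They observe that their initial potential cancels the gain when complexity is measured by the function gap. We use a potential of the same type, remove this obstacle by a step-size warm-up, and allow unbounded smoothness and noise.

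**Lower bounds.** Our chain follows Carmon et al. (2020), and our smooth selector of the current stage follows Arjevani et al. (2023). The stochastic gradients in the latter work become unbounded as $\epsilon\to0$, so its instances are not admissible here. Peng et al. (2026) obtain tight bounds for individually smooth finite sums. Like them, we hide sign vectors behind a bounded radial map. Every opened stage of their chain contributes to every component, and the components are not uniformly Lipschitz. S. Zhang et al. (2026) give lower bounds for general nonconvex-strongly-concave problems, which need not have the form (1). The new features of our construction are a block of variables reused by all stages, and a signal carried by the adversary's weights.

## 2 Preliminaries

### 2.1 Notations and assumptions

Norms are Euclidean norms or the induced operator norms. We write $(t)_\pm=\max\{\pm t,0\}$ and $\mu=\lambda/M$, so that $H=G^2/\mu$.

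**Assumption 2.1.**

- Each $\ell(\cdot,\xi)$ is $G$-Lipschitz with $L$-Lipschitz gradient, and each $\ell(x,\cdot)$ is integrable.
- The function $\psi$ is closed, convex and non-negative. It is finite near $1$, zero at $1$, and $+\infty$ on $(-\infty,0)$. Its conjugate $\psi^*$ has an $M$-Lipschitz derivative.

Finiteness near $1$ only excludes the case in which $Q=P$ is the sole distribution of finite divergence.

**Assumption 2.2.** $\operatorname{Var}_{\xi\sim P}\ell(x,\xi)\le\sigma^2$ for every $x$.

**Definition 2.3 (Streaming algorithm).** In each *call*, the algorithm either keeps its current sample $\xi$ or replaces it by an independent draw from $P$. It sees $\xi$, chooses any $x$, and receives $\ell(x,\xi)$ and $\nabla\ell(x,\xi)$. Its choices and its output $\hat x$ may depend arbitrarily on the history and on a random seed.

This model includes mini-batch methods, SPIDER and STORM. Complexity means the number of calls.

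### 2.2 Dual formulation of the DRO objective

Put $\varphi(t)=\lambda\psi^*(t/\lambda)$. This function is convex and non-decreasing, and $\varphi'$ is $1/\mu$-Lipschitz. For $z=(x,\eta)\in\mathbb R^{d+1}$ define
$$F(z,\xi)=\varphi(\ell(x,\xi)-G\eta)+G\eta,\qquad F(z)=\mathbb E F(z,\xi).$$
Duality gives $\Psi(x)=\min_\eta F(x,\eta)$ (Levy et al., 2020, Section A.1.2). Define the *weight* $w(z,\xi)=\varphi'(\ell(x,\xi)-G\eta)\ge0$ and its mean $m(z)=\mathbb Ew(z,\xi)$. Then
$$\nabla F(z,\xi)=w(z,\xi)\,(\nabla\ell(x,\xi),-G)+(0,G),\qquad\nabla_\eta F(z)=G(1-m(z)).\tag{3}$$

**Lemma 2.4** (Jin et al., 2021, Lemma 2.6 and the proof of Theorem 2.7). *The function $\Psi$ is differentiable, and $\nabla\Psi(x)=\nabla_xF(x,\eta^*)$ for every minimizer $\eta^*$ of $F(x,\cdot)$. For every $\eta$,*
$$\|\nabla\Psi(x)-\nabla_xF(x,\eta)\|\le|\nabla_\eta F(x,\eta)|.$$

Since $m(x,\eta^*)=1$, it follows that $\|\nabla\Psi(x)\|\le\min\{G,\sqrt2\|\nabla F(z)\|\}$. As in Jin et al., the algorithm receives a starting point $z_0$ with $F(z_0)-\inf\Psi\le\Delta$.

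## 3 The complexity of general non-convex DRO

### 3.1 Challenges

The curvature $H$ is not an artifact of earlier analyses.

**Example 3.1.** Take the $\chi^2$-divergence $\psi(t)=(t-1)^2/(2M)$ on $t\ge0$, for which $\varphi'(t)=(1+t/\mu)_+$. Let $\xi$ be a uniform sign and $\ell(x,\xi)=\xi(G^2/L)\sin(Lx/G)$. Both assumptions hold with $\sigma=G^2/L$. Near zero, $\Psi(x)=\operatorname{Var}\ell(x,\xi)/(2\mu)$. Hence $\Psi''(0)=H$, which may be far larger than $L$.

However, the large curvature has only one sign: $\Psi+\frac L2\|\cdot\|^2$ is a supremum of convex functions. An improved upper bound has to exploit this through the stochastic gradients of $F$, whose variance and negative curvature both grow with the unbounded quantity $m(z)$.

A lower bound meets the opposite difficulty. An individual gradient $\nabla\ell(\cdot,\xi)$ needs distance $G/L$ to change by $G$. To obtain a term involving $H$, the direction of descent must become unknown again over much shorter distances.

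### 3.2 Main results

The upper bound uses Assumption 2.2 only through the condition
$$\mathbb E\,w(z,\xi)^2\le\rho^2(1+m(z)^2)\quad\text{for all }z.\tag{4}$$

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, condition (4) holds with $\rho$ as in (2).*

The next lemma replaces the generalized smoothness used in earlier work.

**Lemma 3.3.** *Suppose Assumption 2.1 and (4) hold. For $z=(x,\eta)$ and $z'=(x',\eta')$, write $m=m(z)$ and $m'=m(z')$. Then*
$$F(z')\le F(z)+\langle\nabla F(z),z'-z\rangle+\tfrac{Lm}2\|x'-x\|^2+H\|z'-z\|^2,\tag{5}$$
$$\begin{aligned}\mathbb E\|\nabla F(z',\xi)-\nabla F(z,\xi)\|^2\le{}&4H\langle\nabla F(z')-\nabla F(z),z'-z\rangle\\&+\big(2HL(m+m')+2\rho^2L^2(1+m^2)\big)\|x'-x\|^2.\end{aligned}\tag{6}$$

The coefficient of $\|x'-x\|^2$ in (6) contains $HL$, where a smoothness bound would give $H^2$. Along the following algorithm, the remaining inner product telescopes up to small errors.

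> **Algorithm 1: Partially clipped recursive momentum with warm-up**
>
> **Input:** $z_0$, momentum parameter $a$, step size $\bar\gamma$, number of iterations $T$. Set $v_0=0$.
>
> For $t=0,\dots,T-1$, writing $v_t=(v_t^x,v_t^\eta)$:
>
> 1. $\gamma_t\gets\bar\gamma\min\{1,\ a(1+a/8)^t\}$.
> 2. $u_t\gets\big(v_t^x/\max\{1,\|v_t^x\|/G\},\ v_t^\eta\big)$ and $z_{t+1}\gets z_t-\gamma_tu_t$.
> 3. Draw $\xi_t\sim P$ and set $v_{t+1}\gets\nabla F(z_{t+1},\xi_t)+(1-a)(v_t-\nabla F(z_t,\xi_t))$.
>
> **Output:** $\hat x=x_t$, with $t<T$ drawn with probability proportional to $\gamma_t$.

**Theorem 3.4.** *Suppose Assumption 2.1 holds, and (4) holds for some $\rho\ge1$. Let $0<\epsilon\le G$ and $K=\sqrt{\rho^2L^2+HL}$, and set*
$$a=\frac{\epsilon^2}{2048\rho^2G^2},\qquad\bar\gamma=\min\Big\{\frac1{256H},\frac{\sqrt a}{32K}\Big\},\qquad T=\Big\lceil\frac{16}a\log\frac1a\Big\rceil+\Big\lceil\frac{128\Delta}{\bar\gamma\epsilon^2}+\frac1a\Big\rceil.$$
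*Then Algorithm 1 makes $2T$ calls and satisfies $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\epsilon^2$.*

For $\epsilon>G$, every point is $\epsilon$-stationary. Combining the theorem with Lemma 3.2 gives our upper bound.

**Corollary 3.5.** *Under Assumptions 2.1 and 2.2, for every $0<\epsilon\le G$, the guarantee $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\epsilon^2$ is reached in*
$$\mathcal O\left(\frac{\Delta\rho G(\rho L+\sqrt{HL})}{\epsilon^3}+\frac{\Delta H}{\epsilon^2}+\frac{\rho^2G^2}{\epsilon^2}\log\frac{2\rho G}\epsilon\right)\tag{7}$$
*calls, with a universal implied constant.*

The first term of (7) dominates for small $\epsilon$. The next theorem shows that it is necessary.

**Theorem 3.6.** *There is a universal $c_0>0$ with the following property. Fix positive $G,L,\sigma,\lambda,M,\Delta$, and let $\epsilon$ be sufficiently small in terms of them. Consider either of these cases:*

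*(a) $\psi$ is any function satisfying Assumption 2.1, and $N=c_0\Delta GL\epsilon^{-3}$;*

*(b) $\psi$ is the $\chi^2$-divergence of Example 3.1, $\lambda\le M\sigma$, and $N=c_0\Delta\rho G(\rho L+\sqrt{HL})\epsilon^{-3}$.*

*Then there exist a dimension $d=\mathcal O(\epsilon^{-3})$, a distribution $P$ and a point $z_0$ such that the following holds. For every streaming algorithm making at most $N$ calls, some loss satisfying Assumptions 2.1 and 2.2 and $F(z_0)-\inf\Psi\le\Delta$ has*
$$\Pr\big(\|\nabla\Psi(\hat x)\|\ge3\epsilon\big)\ge\tfrac12.$$

Taking $M=1$ gives the formula in the abstract. Complete proofs are in Appendices A and B.

### 3.3 Proof sketches

**Upper bound.** Successive estimators differ mainly by $d_t=\nabla F(z_{t+1},\xi_t)-\nabla F(z_t,\xi_t)$. The inner product term in (6) equals $-4H\gamma_t\langle u_t,\mathbb Ed_t\rangle$. The clipped direction $u_t$ is the gradient at $v_t$ of a Huber-type function $\pi$, so this term is essentially a multiple of $\pi(v_t)-\mathbb E\pi(v_{t+1})$. We therefore put $\pi(v_t)$ into the potential, and what remains behaves like a problem with smoothness $K$. Clipping controls the factors of $m$. Starting from a small step keeps the initial potential small.

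**Lower bound.** The algorithm has to discover $T$ hidden vectors $\theta_1,\dots,\theta_T$ in order, each of dimension $D\asymp G^2/\epsilon^2$. A sample contains a random vector $g$ and reveals only the bit $\operatorname{sign}\langle\theta_j,g\rangle$ about the current one. A stage thus takes $\Omega(D)$ informative samples. Only a fraction $p\asymp\rho^{-2}$ of the samples are informative, but the adversary puts its weight on them. If a stage has length $R$, the gap allows $T\asymp\Delta/(\epsilon R)$ stages, for a total cost of order $\Delta\rho^2G^2/(R\epsilon^3)$.

Multiplying the sample gradient by the hidden bit requires $R\asymp G/L$ and gives the term $\rho L$. For the term $\sqrt{HL}$, we instead *add* the bit to the loss value. The $\chi^2$ objective contains a variance, whose cross term performs the multiplication. This allows $R\asymp\rho\sqrt{\mu/L}$.

### 3.4 The smoothed CVaR case

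The smoothed CVaR of Jin et al. has $\psi^*(t)=\alpha^{-1}\log(1-\alpha+\alpha e^t)$, so $M=1/(4\alpha)$ and $0\le w\le1/\alpha$. Thus $\mathbb Ew^2\le m/\alpha$, and (4) holds with $\rho=\alpha^{-1/2}$. Theorem 3.4 applies directly.

**Corollary 3.7.** *For smoothed CVaR under Assumption 2.1 and $0<\epsilon\le G$, Algorithm 1 reaches $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\epsilon^2$ with complexity*
$$\mathcal O\left(\frac{\Delta G\big(L+G\sqrt{L/\lambda}\big)}{\alpha\epsilon^3}+\frac{G^2}{\alpha\epsilon^2}\Big(\frac\Delta\lambda+\log\frac{2G}{\alpha\epsilon}\Big)\right).$$

The bound of Jin et al. is $\mathcal O(\alpha^{-3}\lambda^{-1}G^2(G^2+\lambda L)\Delta\epsilon^{-4})$. Variance reduction through smoothness also has a leading term proportional to $\lambda^{-1}$. Ours grows only as $\lambda^{-1/2}$ when the smoothing is reduced.

## 4 Discussion

**Conclusion.** Non-convex DRO is easier than a general stochastic problem with the same noise and smoothness, because the large curvature introduced by the adversary is positive. For $\lambda\le M\sigma$ and small $\epsilon$, our bounds determine the worst-case streaming complexity up to a universal constant. This settles the question of Jin et al. on parameter dependence in that range.

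**Limitations.** For $\lambda>M\sigma$, and for a fixed divergence other than $\chi^2$, our bounds match in $\epsilon$ and $\Delta$ but need not match in the other parameters. The lower bound uses high dimension and does not cover algorithms that return to discarded samples. We do not claim that the lower-order terms in (7) are optimal. The KL penalty remains outside Assumption 2.1.

## Appendix A. Proofs for the upper bound

### A.1 Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** A variance is half the mean squared difference of two independent copies. Since $\varphi'$ is $1/\mu$-Lipschitz,
$$\operatorname{Var}w(z,\xi)\le\mu^{-2}\operatorname{Var}\ell(x,\xi).\tag{8}$$
Hence $\mathbb Ew^2\le m^2+\sigma^2/\mu^2\le\rho^2(1+m^2)$. ∎

**Proof of Lemma 3.3.** Let $h=\ell(x,\xi)-G\eta$ and $w=\varphi'(h)$, and let $h',w'$ be the corresponding values at $z'$. As a function of $z$, $h$ is $\sqrt2G$-Lipschitz. Its linearization at either $z$ or $z'$ has error at most $\frac L2\|x'-x\|^2$ at the other point.

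Smoothness of $\varphi$ and $w\ge0$ give
$$\varphi(h')\le\varphi(h)+w(h'-h)+\frac{(h'-h)^2}{2\mu}\le\varphi(h)+w\langle\nabla h,z'-z\rangle+\frac{Lw}2\|x'-x\|^2+H\|z'-z\|^2.$$
Adding $G\eta'$ and taking expectations proves (5).

Since $\varphi'$ is non-decreasing and $1/\mu$-Lipschitz, and $w,w'\ge0$,
$$\mu(w'-w)^2\le(w'-w)(h'-h)\le\langle w'\nabla h'-w\nabla h,z'-z\rangle+\tfrac L2(w+w')\|x'-x\|^2.$$
By (3), the difference of stochastic gradients is
$$w'\nabla h'-w\nabla h=(w'-w)\nabla h'+w(\nabla h'-\nabla h).$$
Its squared norm is at most $4G^2(w'-w)^2+2L^2w^2\|x'-x\|^2$. Substitute the bound on $(w'-w)^2$, take expectations and use (4) to obtain (6). ∎

### A.2 A one-step inequality

The vector $u_t$ is the projection of $v_t$ onto the convex set $\mathcal C=\{v:\|v^x\|\le G\}$. Let
$$\pi(v)=\tfrac12\|v\|^2-\tfrac12\operatorname{dist}(v,\mathcal C)^2.$$
The gradient of $\pi$ is this projection, so $\pi$ is $1$-smooth. Also $\pi(v_t)=\langle u_t,v_t\rangle-\frac12\|u_t\|^2$ and $\|u_t\|^2\le\langle u_t,v_t\rangle$. Define
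$$e_t=v_t-\nabla F(z_t),\qquad q_t=\langle u_t,v_t\rangle+\|e_t\|^2,\qquad\mathcal E_t(\gamma)=\frac\gamma a\big(\|e_t\|^2+16H\gamma\,\pi(v_t)\big).$$
Then $\pi(v_t)\ge0$ and
$$\|u_t\|^2+\|e_t\|^2\le q_t,\qquad|\langle u_t,e_t\rangle|\le q_t/2,\qquad\pi(v_t)+\|e_t\|^2\le q_t.\tag{9}$$
All iterates have finite second moments. This follows by induction from (3), (4) and the bound $w(z,\xi)\le w(z_0,\xi)+\sqrt2G\|z-z_0\|/\mu$.

**Lemma A.1.** *Let $\mathbb E_t$ denote expectation over $\xi_t$ given the past. With the parameters of Theorem 3.4,*
$$\mathbb E_t\big[F(z_{t+1})+\mathcal E_{t+1}(\gamma_t)\big]\le F(z_t)+\mathcal E_t(\gamma_t)-\tfrac14\gamma_tq_t+24\gamma_ta\rho^2G^2.$$

**Proof.** We drop the index $t$ and mark quantities at time $t+1$ by a prime. Put
$$d=\nabla F(z',\xi)-\nabla F(z,\xi),\qquad\zeta=\nabla F(z,\xi)-\nabla F(z).$$
The point $z'$ does not depend on $\xi$, and the update rule reads
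$$v'-v=d+a(\zeta-e),\qquad e'=(1-a)e+(d-\mathbb Ed)+a\zeta.\tag{10}$$

*Step 1: the mean weight.* Since $u^\eta=v^\eta$, (3) and (9) give $G^2(m-1)^2\le2q$. Hence $1+m^2\le3+4q/G^2$. Since $\|u^x\|^2\le\min\{q,G^2\}$,
$$2m\|u^x\|^2\le(1+m^2)\|u^x\|^2\le7q.\tag{11}$$
Moreover $m'\le m+\sqrt2\gamma H\|u\|/G$, so $(m+m')\|u^x\|^2\le7q+\sqrt2\gamma Hq\le8q$. Now (6), (3) and (4) yield
$$\mathbb E\|d\|^2\le-4H\gamma\langle u,\mathbb Ed\rangle+16K^2\gamma^2q,\qquad\mathbb E\|\zeta\|^2\le2G^2\mathbb Ew^2\le6\rho^2G^2+8\rho^2q.\tag{12}$$

*Step 2: the inner product.* Put $\delta_\pi=\pi(v)-\mathbb E\pi(v')$. Smoothness of $\pi$, (10), (9) and $a\le1/2$ give
$$\begin{aligned}-\langle u,\mathbb Ed\rangle&\le\delta_\pi-a\langle u,e\rangle+\mathbb E\|d\|^2+a^2\big(\mathbb E\|\zeta\|^2+\|e\|^2\big)\\&\le\delta_\pi+aq+\mathbb E\|d\|^2+a^2\mathbb E\|\zeta\|^2.\end{aligned}$$
Insert this into (12), and use $8H\gamma\le1$ to absorb $\mathbb E\|d\|^2$ on the left:
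$$\mathbb E\|d\|^2\le8H\gamma\delta_\pi+(8H\gamma a+32K^2\gamma^2)q+a^2\mathbb E\|\zeta\|^2.$$

*Step 3: the estimation error.* By (10), $\mathbb E\|e'\|^2\le(1-a)\|e\|^2+2\mathbb E\|d\|^2+2a^2\mathbb E\|\zeta\|^2$. Therefore
$$\mathbb E\|e'\|^2\le(1-a)\|e\|^2+16H\gamma\delta_\pi+(16H\gamma a+64K^2\gamma^2+32a^2\rho^2)q+24a^2\rho^2G^2.\tag{13}$$

*Step 4: descent.* By (9), $\langle\nabla F(z),u\rangle=\langle v-e,u\rangle\ge q/2-\|e\|^2$. So (5) and (11) give
$$F(z')\le F(z)-\gamma q/2+\gamma\|e\|^2+(2L+H)\gamma^2q.$$
Add $\gamma/a$ times (13). The terms $\gamma\|e\|^2$ cancel, and the coefficient of $-\gamma q$ is
$$\frac12-2L\gamma-17H\gamma-\frac{64K^2\gamma^2}a-32a\rho^2\ge\frac12-\frac1{16}-\frac{17}{256}-\frac1{16}-\frac1{64}>\frac14.\qquad∎$$

### A.3 Proof of Theorem 3.4

By (9), the derivative of $\mathcal E_t$ on $[0,\bar\gamma]$ is at most $q_t/a$. Since $0\le\gamma_t-\gamma_{t-1}\le a\gamma_t/8$, we have $\mathcal E_t(\gamma_t)\le\mathcal E_t(\gamma_{t-1})+\gamma_tq_t/8$. Let $\Sigma=\sum_{t<T}\gamma_t$. Summing Lemma A.1 gives
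$$\frac18\sum_{t<T}\gamma_t\mathbb Eq_t\le\Delta+\mathcal E_0(\gamma_0)+24a\rho^2G^2\Sigma.$$

Minimizing (5) over $\eta'$ with $x'=x_0$ shows that $|\nabla_\eta F(z_0)|^2\le4H\Delta$. Also $\|\nabla_xF(z_0)\|\le Gm(z_0)\le G+|\nabla_\eta F(z_0)|$. As $v_0=0$ and $\gamma_0=a\bar\gamma$,
$$\mathcal E_0(\gamma_0)=\bar\gamma\|\nabla F(z_0)\|^2\le\bar\gamma(2G^2+12H\Delta)\le2\bar\gamma G^2+\Delta.$$
The step size equals $\bar\gamma$ once $t\ge16a^{-1}\log(1/a)$, so $\Sigma\ge128\Delta/\epsilon^2+\bar\gamma/a$. Consequently
$$\frac1\Sigma\sum_{t<T}\gamma_t\mathbb Eq_t\le\frac{16\Delta}\Sigma+208a\rho^2G^2\le\frac{\epsilon^2}4.$$

It remains to check that $\|\nabla\Psi(x_t)\|^2\le4q_t$. If $u_t=v_t$, then $\|\nabla\Psi(x_t)\|^2\le2\|v_t-e_t\|^2\le4q_t$. Otherwise $q_t\ge G\|v_t^x\|>G^2\ge\|\nabla\Psi(x_t)\|^2$. ∎

## Appendix B. Proof of Theorem 3.6

Notation introduced in this appendix is local to it. The letter $C$ denotes universal constants.

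### B.1 A chain with a shared block

Fix an odd integer $D$, an integer $T\ge1$, a real $k\ge1$, and vectors $\theta_1,\dots,\theta_T$ in the cube $\mathcal Q=\{\pm D^{-1/2}\}^D$. For $v\in\mathbb R^D$ let
$$S_k(v)=\frac v{\sqrt{1+\|v\|^2/k^2}},\qquad S=S_1,\qquad r(v)=\sqrt{1+\|v\|^2}-1.$$
Then $\nabla r=S$ and $\|S_k(v)\|\le\min\{k,\|v\|\}$. The Jacobian of $S_k$ has norm at most $\tau_k(v):=(1+\|v\|^2/k^2)^{-1/2}$, and its second derivative has norm at most $C/k$.

Fix a non-decreasing $C^\infty$ function $\Gamma$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. The variable is $y=(y_0,\dots,y_T)\in(\mathbb R^D)^{T+1}$. All stages share the block $y_0$, and the block $y_j$ records that stage $j$ is complete. Set $\kappa_0=5$, and for $1\le j\le T$ define
$$\kappa_j=16\langle\theta_j,S(y_j)\rangle,\qquad\omega_j=16\langle\theta_j,S(y_0)\rangle,\qquad I_j=\Gamma(\kappa_{j-1}-3)\,\Gamma\Big(1-\sum_{i\ge j}(\kappa_i-2)_+^3\Big).$$

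The selectors $I_j$ are $C^2$, take values in $[0,1]$, and have three properties.

- **(S1)** At most one is non-zero at any point. Indeed, $I_j\ne0$ forces $\kappa_{j-1}>3$ and $\kappa_i<3$ for all $i\ge j$.
- **(S2)** Where $I_j=0$, its first and second derivatives vanish, because $\Gamma$ is flat on $(-\infty,0]$.
- **(S3)** The gradient and Hessian of $I_j$, in $\kappa$ or in $y$, have norm at most $C$.

For (S3), note that where $I_j\ne0$ the sum inside $\Gamma$ is below $1$. Its gradient in $\kappa$ then has squared norm $9\sum_{i\ge j}(\kappa_i-2)_+^4\le9$, and its Hessian is diagonal with entries at most $6$. The bounds pass to $y$ because the $\kappa_i$ depend on separate blocks and have bounded derivatives.

For a universal constant $A$ chosen below, define
$$U=\sum_{j=1}^TI_j\langle\theta_j,S_k(y_0)\rangle,\qquad V=\sum_{j=1}^TI_j\,\Gamma(\omega_j-1)(16+\kappa_j),$$
$$\Phi_0=2\sum_{j=0}^Tr(y_j)-A\sum_{j=1}^T(\kappa_j-1)_+^3-V,\qquad\Phi=\Phi_0-U.$$

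**Lemma B.1.** *Let $\theta$ be a unit vector, $\nu\ge1$ and $\nu'\ge0$. If $\langle\theta,S(v)\rangle\le1/4$, then the vector*
$$W=2S(v)-\nu\nabla\langle\theta,S_k(v)\rangle-\nu'\nabla\langle\theta,S(v)\rangle$$
*has norm at least $1/8$.*

**Proof.** Write $v=t\theta+v_\perp$ with $v_\perp\perp\theta$. Then
$$\nabla\langle\theta,S_k(v)\rangle=\tau_k^3\big[(1+\|v_\perp\|^2/k^2)\theta-tv_\perp/k^2\big],$$
and the inner product of this vector with $v$ is $\tau_k^3t$. There are three cases.

- If $\|S(v)\|\le1/2$, then $\tau_k^2\ge\tau_1^2\ge3/4$. So $-\langle W,\theta\rangle\ge(3/4)^{3/2}-1/2>1/8$.
- If $\|S(v)\|>1/2$ and $t\le0$, then $\langle W,v\rangle/\|v\|\ge2\|S(v)\|>1$.
- If $\|S(v)\|>1/2$ and $t>0$, the component of $W$ orthogonal to $\theta$ has norm at least $2\tau_1\|v_\perp\|\ge2\sqrt{1/4-1/16}$. ∎

**Lemma B.2.** *For a suitable universal $A$, $\|\nabla\Phi(y)\|\ge1/8$ whenever $\kappa_T\le4$.*

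**Proof.** Suppose that $\kappa_T\le4$ and $\|\nabla\Phi(y)\|<1/8$. The selectors do not depend on $y_0$, so (S1) gives
$$\|\nabla_{y_0}\Phi\|\ge2\|S(y_0)\|-1-C\tau_1(y_0).$$
The right side tends to $1$ as $\|y_0\|\to\infty$. Hence $\|y_0\|\le C_1$ for a universal $C_1$.

Regard $U+V$ as a function of $(y_0,\kappa)$. By (S1)–(S3) and $\|S_k(y_0)\|\le C_1$, we have $|\partial_{\kappa_i}(U+V)|\le C_2$. The constants $C_1$ and $C_2$ do not depend on $A$ or $k$, and we set $A=C_2+1$. For $i\ge1$,
$$\nabla_{y_i}\Phi=2S(y_i)-\nu_i\nabla\langle\theta_i,S(y_i)\rangle,\qquad\nu_i=16\big(3A(\kappa_i-1)_+^2+\partial_{\kappa_i}(U+V)\big).$$
If $\kappa_i\in[2,4]$, then $\nu_i\ge1$, and Lemma B.1 with $k=1$ gives a contradiction. So no $\kappa_i$ lies in $[2,4]$.

Let $j-1\in\{0,\dots,T-1\}$ be the largest index with $\kappa_{j-1}>4$. Then $\kappa_i<2$ for all $i\ge j$. Near $y$, therefore, $I_j\equiv1$ and the other selectors vanish.

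If $\omega_j\le4$, Lemma B.1 applies to $\nabla_{y_0}\Phi$ with $\nu=1$ and $\nu'=16\Gamma'(\omega_j-1)(16+\kappa_j)\ge0$. If $\omega_j>4$, then $\partial_{\kappa_j}(U+V)=1$, so $\nu_j\ge16$ and Lemma B.1 applies to $\nabla_{y_j}\Phi$. Both cases contradict $\|\nabla\Phi(y)\|<1/8$. ∎

With $A$ fixed, (S1)–(S3) and the block structure give
$$\|\nabla\Phi_0\|\le C\sqrt T,\qquad\|\nabla^2\Phi_0\|\le C,\qquad\Phi_0(0)=\Phi(0)=0,\qquad\Phi(y)\ge\|y\|-CT.\tag{14}$$
The last inequality uses $r(v)\ge\|v\|-1$ and $|U|\le\|y_0\|$.

### B.2 Samples that reveal one bit

A sample is $\xi=(b,g)$, where $b\sim\mathrm{Bernoulli}(p)$ and $g$ is independent and uniform on $\mathcal Q$. Call the sample *active* if $b=1$. Since $D$ is odd, $s_j(g)=\operatorname{sign}\langle\theta_j,g\rangle$ is a uniform sign.

Let $\delta=\mathbb E|\langle\theta_j,g\rangle|$, which depends only on $D$. The second moment of $\langle\theta_j,g\rangle$ is $1/D$ and its fourth moment is at most $3/D^2$. Hölder's inequality gives $(3D)^{-1/2}\le\delta\le D^{-1/2}$. Symmetry among the coordinates gives $\mathbb E[s_j(g)g]=\delta\theta_j$. Define
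$$X(y,g)=\langle g,S_k(y_0)\rangle,\qquad Z(y,g)=\sum_jI_js_j(g),\qquad J(y)=\sum_jI_j^2.$$
Using (S1), we obtain
$$\mathbb EX=\mathbb EZ=0,\qquad Z^2=J\le1,\qquad\mathbb EX^2=\|S_k(y_0)\|^2/D,\qquad\mathbb E[ZX]=\delta U.\tag{15}$$
The gradients and Hessians of $Z$ and $J$ have norm at most $C$. Further,
$$|X|,|U|\le k,\qquad\|\nabla X\|\le1,\qquad\|\nabla^2X\|\le C/k,\qquad\|\nabla U\|\le Ck.$$

**Lemma B.3.** *Let $D\ge1024$ and $n=\lfloor D/1024\rfloor$, and let the $\theta_j$ be independent and uniform on $\mathcal Q$. Suppose that the loss is a fixed smooth function of $(\Phi_0,J,X,bZ,b)$. The output of any streaming algorithm making fewer than $N'$ calls satisfies*
$$\Pr(\kappa_T\ge1)\le\frac{pN'}{Tn}+2N'T^2e^{-D/1024}.$$

**Proof.** Add calls at the output point, so that there are exactly $N'$ calls. Say that $y$ *hits* $i\ge1$ if $\max\{\kappa_i,\omega_i\}\ge1$. Let $t_j$ be the first call whose point hits some index $i\ge j$, with $t_j=N'+1$ if there is none, and put $t_0=1$. Let $n_j$ be the number of active samples used in the calls $t_{j-1}\le t<t_j$. We bound the probability of the event
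$$E_j=\{t_j\le N',\ n_j\le n\}.$$

Define *truncated* functions by replacing $\kappa_i$ and $\omega_i$ by zero for all $i\ge j$ in the definitions of $\Phi_0$, $J$ and $Z$. They agree with the true functions near any point that hits no index $i\ge j$. They depend on $\theta_j,\dots,\theta_T$ only through $s_j(g)$. This bit affects an answer only when the sample is active, and either $j=1$ or the point hits $j-1$.

Condition on the random seed, the sequence of samples, and $\theta_1,\dots,\theta_{j-1}$. For each word in $\{\pm1\}^n$, simulate the algorithm with the truncated functions. The first time a sample meets the condition just stated, assign it the next letter of the word as its value of $s_j(g)$. Stop if no letter remains. These simulations produce at most $N'2^n$ query points, none of which depends on $\theta_j,\dots,\theta_T$.

Before call $t_j$, the true run needs the bit for at most $n_j$ samples. So on $E_j$, one of the words reproduces every answer before call $t_j$, and hence also the point of that call. Thus some simulated point hits an index $i\ge j$.

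For fixed $v$ with $\|v\|\le1$, Hoeffding's inequality gives $\Pr(\langle\theta_i,v\rangle\ge1/16)\le e^{-D/512}$. A union bound yields
$$\Pr(E_j)\le2TN'2^ne^{-D/512}\le2TN'e^{-D/1024}.$$

If the output has $\kappa_T\ge1$ and no $E_j$ occurs, then $n_j\ge n+1$ for all $j$. Each sample is used in consecutive calls, so at most one sample crosses each of the $T-1$ boundaries between the intervals. Hence at least $Tn$ of the first $N'$ samples are active. By Markov's inequality this has probability at most $pN'/(Tn)$. ∎

### B.3 The hard losses

From here on, constants in $\mathcal O(\cdot)$ may depend on $G,L,\sigma,\mu,\Delta$, but not on $\epsilon$, $x$ or the $\theta_j$. Let $c>0$ be a small universal constant. Take $p=1$ in case (a), and $p=\min\{1,5/\rho^2\}$ in case (b). Let $D$ be the largest odd integer not exceeding $(cG/\epsilon)^2$, and put
$$h=32\epsilon/\delta\le56cG,\qquad T=\lfloor c\Delta/(\epsilon R)\rfloor,\qquad y=x/R.$$
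The loss is
$$\ell(x,\xi)=\ell_0(x)+b\,\big(2\mu/p+Y(y,g)\big),$$
with one of the following two choices.

| | $R$ | $k$ | $\ell_0$ | $Y$ |
|---|---|---|---|---|
| I | $G/L$ | $1$ | $32\epsilon R\Phi_0$ | $-hRZX$ |
| II | $\sqrt{\mu/(cpL)}$ | $\max\{1,G/(LR)\}$ | $32\epsilon R\Phi_0-\frac\mu{8p}J$ | $\frac\mu{2p}Z-2hRX$ |

We use II in case (b) when $\mu L/p\le G^2$, and I in all other cases. Both have the form required by Lemma B.3. From (15),
$$\begin{aligned}\text{I:}\quad&\mathbb EY=-32\epsilon RU,&&\operatorname{Var}Y=h^2R^2\big(J\|S(y_0)\|^2/D-\delta^2U^2\big);\\\text{II:}\quad&\mathbb EY=0,&&\frac p{2\mu}\operatorname{Var}Y=\frac\mu{8p}J-32\epsilon RU+\frac{2ph^2R^2}{\mu D}\|S_k(y_0)\|^2.\end{aligned}\tag{16}$$

**Lemma B.4.** *For sufficiently small $c$ and $\epsilon$, the loss satisfies Assumptions 2.1 and 2.2.*

**Proof.** All derivatives here are taken in $x$. By (14), the term $32\epsilon R\Phi_0$ has gradient $\mathcal O(\epsilon\sqrt T)=\mathcal O(\sqrt\epsilon)$ and Hessian $\mathcal O(\epsilon)$.

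In I, the rest of the loss has gradient norm at most $Ch\le CcG$ and Hessian norm at most $Ch/R\le CcL$. In II, the corresponding bounds are
$$\frac{C\mu}{pR}+2h\le C\sqrt c\,G,\qquad\frac{C\mu}{pR^2}+\frac{Ch}{Rk}\le CcL,$$
where the first uses $\mu L/p\le G^2$. So each loss is $G$-Lipschitz and $L$-smooth.

In case (a), $\operatorname{Var}\ell=\operatorname{Var}Y=\mathcal O(\epsilon^2)\le\sigma^2$. In case (b), (16) gives
$$\operatorname{Var}\ell=p(1-p)(2\mu/p+\mathbb EY)^2+p\operatorname{Var}Y\le\big(4(1-p)+\tfrac14\big)\mu^2/p+\mathcal O(\epsilon).$$
Here $\sigma=\rho\mu$. The main term is at most $\sigma^2/4$ if $p=1$, and at most $0.85\sigma^2$ otherwise. ∎

**Lemma B.5.** *Uniformly in $x$, $\|\nabla\Psi(x)-32\epsilon\nabla\Phi(y)\|=\mathcal O(\epsilon^2)$.*

**Proof.** *Case (a).* Let $w$ be the weight at an optimal $\eta$. Then $\mathbb Ew=1$, and (8) gives $\mathbb E(w-1)^2=\mathcal O(\epsilon^2)$. By Lemma 2.4 and (16),
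$$\nabla\Psi(x)=32\epsilon\nabla\Phi(y)-h\,\mathbb E\big[(w-1)(X\nabla_yZ+Z\nabla_yX)\big].$$
The term containing $X\nabla_yZ$ is $\mathcal O(\epsilon^2)$ by Cauchy–Schwarz, since $\mathbb EX^2\le1/D$. The vector $\nabla_yX$ is the image of $g$ under a deterministic linear map of norm at most one. The coordinates of $\sqrt D\,g$ are orthonormal random variables, so Bessel's inequality gives
$$\|\mathbb E[(w-1)Zg]\|^2\le\mathbb E(w-1)^2/D=\mathcal O(\epsilon^4).$$

*Case (b).* Here $\varphi'(t)=(1+t/\mu)_+$. Choose $\eta$ so that $G\eta=\ell_0+\mathbb EY+\mu+\mu/p$. An inactive sample then has weight $(-1/p-\mathbb EY/\mu)_+$, which is zero because $\mathbb EY=\mathcal O(\epsilon)$. An active sample has weight $(W)_+$, where
$$W=1/p+(Y-\mathbb EY)/\mu.$$

In both I and II, $W\ge1/(2p)-2hR|X|/\mu$ for small $\epsilon$. So $W<0$ requires $|X|$ to exceed a positive constant independent of $\epsilon$. By Hoeffding's inequality this has probability $e^{-\Omega(D)}$. Since $|W|=\mathcal O(1)$, we get $\mathbb E(W)_-=\mathcal O(\epsilon^2)$.

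It follows that $m(x,\eta)=1+p\,\mathbb E(W)_-=1+\mathcal O(\epsilon^2)$. Lemma 2.4 then gives
$$\nabla\Psi(x)=p\,\mathbb E\big[W\nabla_x(\ell_0+Y)\big]+\mathcal O(\epsilon^2)=\nabla_x\Big(\ell_0+\mathbb EY+\frac p{2\mu}\operatorname{Var}Y\Big)+\mathcal O(\epsilon^2).$$
By (16), the expression in parentheses equals $32\epsilon R\Phi(y)$ plus a function whose gradient is $\mathcal O(1/D)=\mathcal O(\epsilon^2)$. In II this uses the exact cancellation of the two multiples of $J$. ∎

### B.4 Completing the proof

**The initial gap.** Let $\Xi(x)=\Psi(x)-32\epsilon R\Phi(x/R)$. By Lemma B.5, $\|\nabla\Xi\|=\mathcal O(\epsilon^2)$. Also $|\Xi|=\mathcal O(1)$, because $|\ell-32\epsilon R\Phi|=\mathcal O(1)$ and $\Psi(x)$ lies between the smallest and largest values of $\ell(x,\cdot)$. By (14),
$$\Psi(x)-\Psi(0)\ge32\epsilon\|x\|-32Cc\Delta-|\Xi(x)-\Xi(0)|.$$
Choose $c$ so that $32Cc\le1/2$. If $\|x\|\le\epsilon^{-3/2}$, the last term is $\mathcal O(\sqrt\epsilon)$. Otherwise the first term exceeds $32\epsilon^{-1/2}$ and the last is $\mathcal O(1)$. In both cases $\Psi(x)-\Psi(0)\ge-\Delta$ for small $\epsilon$.

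At $x=0$ we have $\Phi_0=X=0$, $J=1$ and $Z=s_1(g)$. So the law of $\ell(0,\xi)$ does not depend on the $\theta_j$, and a single $\eta_0$ minimizes $F(0,\cdot)$ for all of them. The point $z_0=(0,\eta_0)$ reveals nothing about the $\theta_j$ and satisfies $F(z_0)-\inf\Psi\le\Delta$.

**The number of calls.** Take $N'=\lfloor Tn/(4p)\rfloor$ in Lemma B.3. Both $N'$ and $T$ are polynomial in $1/\epsilon$, while $D=\Theta(\epsilon^{-2})$. So the bound in that lemma is at most $1/2$ for small $\epsilon$.

Hence, for any algorithm making fewer than $N'$ calls, there is a fixed choice of the $\theta_j$ for which the output has $\kappa_T<1$ with probability at least $1/2$. On this event, Lemmas B.2 and B.5 give
$$\|\nabla\Psi(\hat x)\|\ge4\epsilon-\mathcal O(\epsilon^2)\ge3\epsilon.$$
The dimension is $(T+1)D=\mathcal O(\epsilon^{-3})$.

Up to universal factors, $N'$ equals $\Delta G^2/(pR\epsilon^3)$, that is,
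$$\frac{\Delta GL}{p\,\epsilon^3}\quad\text{in I},\qquad\frac{\Delta G\sqrt{HL}}{\sqrt p\,\epsilon^3}\quad\text{in II}.$$
The first expression with $p=1$ proves (a). In case (b), the second expression is at least the first exactly when $\mu L/p\le G^2$, so the construction we chose attains the larger of the two. Since $1/p\ge\rho^2/5$, this is at least a universal multiple of $\Delta\rho G(\rho L+\sqrt{HL})\epsilon^{-3}$, which proves (b). ∎
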